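# Exact Hierarchies and Training Sizes for Fixed-Precision Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the expressiveness and generalization results of Luo, Mao, Tenenbaum and Kaelbling for fixed-precision hypergraph neural networks. We first determine every inclusion in their hierarchy of arities and size-dependent depths. This settles their depth hierarchy conjecture. It holds at every arity $B\ge2$, without the conjectured logarithmic gap, up to a doubly exponential depth. It fails beyond that depth and at arity 1. For networks that must decide for themselves when to stop, we show that the polynomial depth hierarchy is equivalent to a time hierarchy within linear space. Next, we quantify their generalization theorem for max aggregation. With arity 2, $W$ bits per entry and $D$ layers, every realizable target on graphs needs training graphs of size $2^{(1+o(1))WD}$, and this size suffices. With arity at least 3, no computable size suffices.

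## 1 Introduction

Many reasoning tasks involve relations among several objects at once. Higher-order graph neural networks [2] and Neural Logic Machines (NLMs) [3] handle them by keeping a feature vector for every tuple of nodes. A designer must choose the arity $B$ of these tuples, the depth $D$, and the size of the training graphs.

Luo et al. [1] studied all three choices. They showed that expressiveness grows strictly with arity. They conjectured that, at fixed precision, depth $O(f(n))$ is more expressive than depth $O(g(n))$ whenever $g=o(f/\log n)$. They also proved that fitting all inputs up to some size $N$ forces a fixed-precision network to be correct on every input. Their proof gives no bound on $N$.

This paper gives a necessary and sufficient condition for one arity–depth class to contain another (Theorem 3.1), and with it the exact range in which the conjecture holds. Depth separations obtained from the Weisfeiler–Leman (WL) test cannot pass $O(n^{B-1})$. Ours reach doubly exponential depth and hold even when the shallower network has larger arity. The proof uses the fact that depth is supplied to the network as a function of $n$. We therefore also study networks that halt by themselves. For these we do not prove an unconditional hierarchy, but we identify the complexity statement to which it is equivalent (Theorem 3.3).

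Furthermore, we determine the training size $N$. At arity 2 we find $\log N$ asymptotically, including the leading constant (Theorem 4.1). At higher arity $N$ has no computable bound (Theorem 4.2). Both results hold for each individual target, however simple.

## 2 Hypergraph Inputs and Fixed-Precision Networks

An *input* $G$ is a nonempty set $V$ of $n$ nodes with a finite list of relations on $V$. The list of their arities is the *signature*. Finite sets of labels are coded by several relations, and equality is not built in. A *reasoning function* maps every input of one signature to a list of output relations on $V$.

We use the weight-shared NLM of [1]. A *network* of arity $B$ and width $W$ computes tensors $T_{t,j}:V^j\to\{0,1\}^W$ for layers $t\ge0$ and arities $0\le j\le B$. The tensor $T_{0,j}$ holds the $j$-ary input relations, padded with zeros. Then

$$
\begin{aligned}
R_{t,j}[\bar v]&=\operatorname{Agg}\{\!\{T_{t,j+1}[\bar v,u]:u\in V\}\!\},\\
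T_{t+1,j}[\bar v]&=\mathrm{NN}_j\Big(\big(T_{t,j-1}[(\sigma\bar v)^-],\ T_{t,j}[\sigma\bar v],\ R_{t,j}[\sigma\bar v]\big)_{\sigma\in S_j}\Big).
\end{aligned}\tag{1}
$$

Here $\sigma$ permutes the entries of a tuple, and $\bar w^-$ is $\bar w$ without its last entry. Terms involving arity $-1$ or $B+1$ are omitted. The first term is called *expand* and the last is called *reduce*. Each $\mathrm{NN}_j$ is an arbitrary map between the relevant finite sets, which a multilayer perceptron can implement. Designated bits form the output, and $M^t(G)$ is the output of network $M$ at layer $t$.

Aggregators have finite range and come from a fixed countable collection containing coordinatewise max. Examples are max together with the rounded means of [1], or all computable aggregators of finite range. A *max-network* uses only max. Every network that we construct for a separation is a max-network.

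## 3 Expressiveness of Fixed-Precision Networks

Throughout, $f$ and $g$ take positive integer values. Following [1], depth may depend on the number of nodes, while width is an arbitrary constant.

**Definition 3.1 (Arity–depth classes).** For $k\le B$, the class $\mathrm{NLM}_k[O(f),B]$ consists of the reasoning functions $G\mapsto M^{D(n)}(G)$, where $M$ has arity $B$, the inputs and outputs have arity at most $k$, and the *schedule* $D$ satisfies $D(n)=O(f(n))$.

One class is *more expressive* than another if it properly contains it.

**Arity and Depth Hierarchy.** For integers $c\ge1$, put $\Lambda_c(n)=2^{2^{cn^k}}$.

**Theorem 3.1 (Complete hierarchy).** Let $k\ge2$ and $B,B'\ge k$. Then

$$\mathrm{NLM}_k[O(f),B]\subseteq \mathrm{NLM}_k[O(g),B']$$

if and only if both of the following hold:

- (a) $B\le B'$;
- (b) $\min(f,\Lambda_c)=O(g)$ for every $c$.

If either condition fails, the classes are separated by a function with a single output bit.

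*Proof sketch.* One fixed network can count its layers modulo an integer read from its input. It therefore computes different functions at $\Lambda_c(n)$ different depths. Any competitor computes only $O(g(n))$ functions on inputs of size $n$, so we can choose a depth that defeats more and more competitors as $n$ grows. Conversely, all runs on inputs of size $n$ have a common period of at most doubly exponential length. The necessity of (a) is the known arity hierarchy [1, 4]. The full proof is in Appendix B.1.

**Corollary 3.2 (Depth hierarchy).** Let $g=o(f)$ and $B\ge k\ge2$. Then $\mathrm{NLM}_k[O(f),B]$ is more expressive than $\mathrm{NLM}_k[O(g),B]$ if and only if, for some $c$, we have $g(n)\le \Lambda_c(n)$ for infinitely many $n$. At arity 1, $\mathrm{NLM}_1[O(f),1]=\mathrm{NLM}_1[O(1),1]$ for every $f$.

Thus Conjecture 3.3 of [1] holds, with $g=o(f)$ in place of $g=o(f/\log n)$, except at arity 1 and beyond the doubly exponential threshold. In those two cases it is false. The threshold depends on the arity of the input, and not on the arity of the network.

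The separation does not need uncomputable schedules. Suppose the aggregators are max and rounded means, and $f,g$ are computable in time polynomial in $n+f(n)$. Then our separating schedule is also computable in such time, although competitors may use arbitrary schedules. Appendix B.2 proves this and the corollary.

**Halting Depth Hierarchy.** Even an efficiently computable schedule carries information, and the proof above uses it. The next definition removes that resource.

**Definition 3.2 (Halting networks).** A *halting network* is a max-network with a designated bit of arity 0. Its output is read at the first layer where this bit is 1. The class $\mathrm{HNLM}[O(f),B]$ consists of the functions, with inputs and outputs of arity at most $B$, computed by arity-$B$ networks that halt within $O(f(n))$ layers on every input.

Let $\mathrm{LS}(a)$ be the class of languages decided by a deterministic multitape Turing machine in time $O(\mu^a)$ and, simultaneously, space $O(\mu)$, where $\mu$ is the word length.

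**Theorem 3.3 (Halting depth and linear space).** The following are equivalent.

1. The chain $\mathrm{LS}(1)\subseteq\mathrm{LS}(2)\subseteq\cdots$ is not eventually constant.
2. For every $B\ge2$ and all reals $\alpha>\beta\ge1$, the class $\mathrm{HNLM}[O(n^\alpha),B]$ is more expressive than $\mathrm{HNLM}[O(n^\beta),B]$.
3. The chain $\mathrm{HNLM}[O(n^\alpha),2]$, for $\alpha=1,2,\dots$, is not eventually constant.

*Proof sketch.* A single collapse of depths can be applied to its own result repeatedly. This brings every polynomial-time, linear-space computation down to one fixed exponent. Conversely, an arity-2 network can order the classes of nodes that it can distinguish, and then use pairs of classes as a Turing machine tape. The full proof is in Appendix B.3.

To our knowledge, statement 1 is open. If it were false, one exponent $a$ would suffice to detect $r$-cliques in time $O(\mu^a)$ for every fixed $r$.

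## 4 Learning and Generalization in Fixed-Precision Networks

We now turn to training under complete presentation, where the learner sees every input up to a given size. An *arity-$B$ target* is a function $F$ computed at some constant depth by a max-network of arity $B$. We require at least one binary input relation and at least one output relation.

**Definition 4.1 (Training size).** Consider the max-networks of width $W$ and arity $B$ that have the signatures of $F$ and are read at layer $D$. Let $N_F(W,D,B)$ be the least $N$ such that every one of them that agrees with $F$ on all inputs with at most $N$ nodes agrees with $F$ on all inputs.

This is the best possible $N$ in Theorem 4.1 of [1] for this family. It is finite because the family is finite. Below, $\log^*$ is the iterated binary logarithm.

**Theorem 4.1 (Training size at arity 2).** For every arity-2 target $F$ there is a constant $C$ such that, whenever $W\ge2$, $W>C\log_2W$ and $D>C\log^*W$,

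$$
(W-C\log_2W)(D-C\log^*W)\ \le\ \log_2N_F(W,D,2)\ \le\ WD+\log_2(WD)+C.
$$

In particular, $N_F(W,D,2)=2^{(1+o(1))WD}$ as $W\to\infty$ and $D/\log^*W\to\infty$.

*Proof sketch.* A node receives $WD$ bits through reduce. Any counterexample can be rebuilt from $O(WD)$ nodes for each possible value of these bits. For the lower bound, we use almost all of these bits to stream a number through each node. The network departs from $F$ only when the numbers that occur are closed under adding one. The full proof is in Appendices C.1 and C.2.

**Theorem 4.2 (Training size at higher arity).** For every $B\ge3$ and every arity-$B$ target $F$, no computable function bounds $W\mapsto N_F(W,W,B)$.

*Proof sketch.* A network can follow $F$ except on inputs that encode a periodic tiling. A computable training size would decide whether such a tiling exists. The full proof is in Appendix C.3.

The required size is therefore governed by the learner. Both lower bounds apply even when $F$ is a constant function.

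## 5 Related Work

The arity hierarchy comes from Cai, Fürer and Immerman [4], and was transferred to neural networks in [1, 2]. Fürer [5] proved a linear lower bound on the number of WL rounds. Döring and Neuen [6] and Curticapean et al. [7] have since determined this number to be $\Theta(n^{d-1})$ in dimension $d\ge2$, which corresponds to arity $d+1$. These results concern the depth needed to tell two inputs apart. Theorem 3.1 also separates depths far beyond the point where WL has stabilized. Kuusisto and Lutz [8] survey logical characterizations of graph networks, including recurrent ones.

The closest precedent for our counting argument is the congested clique hierarchy of Korhonen and Suomela [9]. As noted in [1], that theorem does not apply at fixed precision. Our schedules act as advice in the sense of Karp and Lipton [10]. Simulating machines by iterated formulas with few variables is classical [11]. For Theorem 3.3 we borrow the ordering of types from Abiteboul and Vianu [12] and its two-variable form from Otto [13]. Buss and Regan [14] study repeated speed-ups under simultaneous time and space bounds.

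On generalization, Chen, Ma and Li [15] show that computable training lengths correspond to decidable equivalence problems, and Theorem 4.2 follows that principle. Henry, Rizvi-Martel and Hahn [16] bound the training length of fixed-precision transformers. Wittig et al. [17] obtain approximate size generalization for message-passing networks through regularization. Our upper bound adapts the small-model construction of Grädel, Kolaitis and Vardi [18]. Binary counters are the standard way to force large models in two-variable logic. The new step is to run one at almost $W$ bits per layer from a single input relation, which gives the matching constant. The tiling formula follows Kahr, Moore and Wang [19].

## 6 Conclusion

We have classified the fixed-precision arity–depth classes and found the exact range of the depth hierarchy conjecture. We have also replaced the existence of a sufficient training size by a sharp exponent at arity 2 and an impossibility result at higher arity. For halting networks, the polynomial hierarchy is equivalent to a time hierarchy in linear space, and Theorem 3.3 leaves gaps smaller than a power of $n$ open.

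# Appendix

Appendix A collects three tools. Appendix B proves the hierarchy results, and Appendix C proves the bounds on training size.

## A Programming Hypergraph Neural Networks

### A.1 Programs

An *arity-$B$ program* has finitely many *registers*, each a relation of arity at most $B$. Some hold the input, and the others start empty. One *round* simultaneously replaces every register by the relation defined by a fixed first-order formula over the registers. The formulas use only the variables $x_1,\dots,x_B$, which may be requantified. They contain no equality and no atom with a repeated variable. Registers of arity 0 provide finite control, so programs can branch, loop and call other programs.

**Lemma A.1.** One layer of a max-network is one round of a program of the same arity. Conversely, from a program one can compute a constant $b$ and a max-network of the same arity whose designated bits, at layers $bt,\dots,bt+b-1$, hold the registers after round $t$.

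*Proof.* The first claim follows from (1), since the max of a bit is an existential quantifier.

For the converse, regard each subformula as a $B$-ary relation and evaluate from the atoms upward. For an atom, expand its register to arity $B$ and permute. Boolean connectives are computed by $\mathrm{NN}_B$. For $\exists x_i$, move coordinate $i$ to the last position, reduce, expand, and move it back. Finally, reduce each result to the arity of its register and overwrite all registers at once.

This is a fixed list of $b$ one-layer operations using finitely many scratch bits. Every tensor entry counts layers modulo $b$, so it knows which operation to perform. ∎

### A.2 Turing Machine Tapes

A relation $<$ *orders $V$ into blocks* $C_1,\dots,C_m$ if these nonempty sets partition $V$, and $u<v$ holds exactly when the block of $u$ precedes that of $v$.

**Lemma A.2.** Let $B\ge2$. An arity-$B$ program can test in $O(n)$ rounds whether $<$ orders $V$ into blocks. If there are $m$ blocks, a program can simulate any fixed multitape machine that uses space $O(m^B)$, with $O(1)$ rounds per step.

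*Proof.* For a set $U$, define $\min U$ by $U(x)\wedge\neg\exists y\,(U(y)\wedge y<x)$. Start with $U=V$. While $U$ is nonempty, check that $\min U$ is nonempty and that $x<y$ for all $x\in\min U$ and $y\in U\setminus\min U$. Then remove $\min U$ from $U$. All checks succeed exactly when $<$ orders $V$ into blocks.

The block after $C$ is $\min\{x:\exists y\,(C(y)\wedge y<x)\}$. The block before it is defined symmetrically. Index tape squares by $B$-tuples of blocks in lexicographic order, packing a constant number of symbols into each square. Store the contents in $B$-ary registers that are constant on products of blocks. Store each head in $B$ unary registers. Reading, writing and moving a head are then definable with $B$ variables. ∎

### A.3 Shrinking Inputs of Arity 2

For inputs of arity at most 2, the *color* $\chi(u,v)$ lists all input bits on the tuples $()$, $(u)$, $(v)$, $(u,v)$ and $(v,u)$. It determines $\chi(v,u)$. When nodes are divided into numbered classes, call two pairs *alike* if they have the same color, the same first class and the same second class. The pairs may belong to different inputs. The following construction is adapted from [18].

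**Lemma A.3.** Let the nodes of $G$ be partitioned into $m$ classes on which the unary inputs are constant. Choose a representative $v_i$ of each class, and arbitrary *witness* nodes $w_{i,1},\dots,w_{i,\ell}$. There is an input $G'$ with $3m\ell$ nodes, divided into $m$ nonempty classes, such that:

1. every pair of $G'$ is alike to some pair of $G$;
2. for every node $x$ of $G'$ in class $i$ and every $s\le\ell$, some pair $(x,y)$ is alike to $(v_i,w_{i,s})$.

*Proof.* Class $i$ of $G'$ consists of the nodes $(i,s,b)$ with $1\le s\le\ell$ and $b\in\mathbb Z_3$. They receive the unary inputs of $v_i$. The inputs of arity 0 are copied from $G$.

If $w_{i,s}$ lies in class $j$, give each pair $((i,s',b),(j,s,b+1))$ the color of $(v_i,w_{i,s})$, and give the reversed pair the color of $(w_{i,s},v_i)$. These assignments do not conflict, because $b-1,b,b+1$ are distinct in $\mathbb Z_3$. Give every remaining pair with classes $i,j$ the color of $(v_i,v_j)$. Both properties hold by construction. ∎

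## B Arity and Depth Hierarchies: Proofs

### B.1 Proof of Theorem 3.1: Complete Hierarchy

**Sufficiency.** Assume (a) and (b). Let $M$ have arity $B$ and schedule $D=O(f)$. For a constant $a$ depending on $M$, there are $I\le2^{an^k}$ inputs on a fixed set of $n$ nodes, and the tensors of one layer have $Q\le2^{an^B}$ possible values.

On each input the run enters, by layer $Q$, a cycle of length at most $Q$. Let $L\le Q^I$ be the product of these lengths over all inputs. Then $M^{t+L}=M^t$ on inputs of size $n$ for all $t\ge Q$. We can therefore replace $D(n)$ by some $D'(n)\le\min(D(n),Q+L)$ without changing the function.

For a suitable constant $c$,

$$\log_2(Q+L)\le1+an^B2^{an^k}\le2^{cn^k}.$$

Hence $D'=O(\min(f,\Lambda_c))=O(g)$. A network of arity $B'\ge B$ simulates $M$ by ignoring its additional tensors.

**Necessity of (b).** We first build a network whose function keeps changing with its depth.

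**Lemma B.1.** For every $k\ge2$ and $c\ge1$ there are a max-network $U$ of arity $k$, with one output bit, and a constant $b$ with the following property. For all $n$ and all $1\le h\le\Lambda_c(n)$, the functions $U^{b(t+1)}$ with $0\le t<h$ are pairwise distinct on an explicit set of at most $4\lceil\log_2h\rceil^2$ *test inputs* of size $n$.

*Proof.* A test input contains a linear order $<$. Using it, $c+1$ relations of arity $k$ encode an integer below $P=2^{(c+1)n^k}$. Bit positions are ordered by relation and then lexicographically, with the least significant first. The test input $(p,a)$, where $0\le a<p\le P$, encodes $p-1$ and $a$ in this way.

Our program keeps a third such integer $z$, initially 0. In each round it sets the output bit to the truth value of $z=a$. At the same time it sets $z$ to 0 if $z=p-1$, and to $z+1$ otherwise. After $t+1$ rounds the output says whether $t\equiv a\pmod p$.

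We check that $k$ variables suffice. Equality of two encoded integers is a universal statement in $k$ variables. To increment $z$, we flip all bits up to and including its first zero. Sentences in $k$ variables identify the first register that contains a zero. Let $Z_0$ be the complement of that register. For $j=1,\dots,k$, let $H_j$ be the singleton containing the least element of the projection of $Z_{j-1}$ to coordinate $j$, and put

$$Z_j(\bar x)=Z_{j-1}(\bar x)\wedge H_j(x_j).$$

A projection uses $k$ variables and a minimum uses two. The sets $H_1,\dots,H_k$ give the coordinates of the first zero. A tuple's lexicographic position relative to it is a Boolean combination of the formulas $H_j(x_j)$ and $\exists y\,(H_j(y)\wedge x_j<y)$. Since $k\ge2$, renaming variables expresses all of this with $k$ variables. Lemma A.1 gives $U$ and $b$.

Let $m=\lceil\log_2h\rceil$, so that $2m\le P$. Take the test inputs with $p\le2m$. The exponent of a prime $q$ in $\binom{2m}{m}$ is $\sum_{i\ge1}(\lfloor2m/q^i\rfloor-2\lfloor m/q^i\rfloor)$, which is at most the number of $i\ge1$ with $q^i\le2m$. Therefore

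$$\operatorname{lcm}(1,\dots,2m)\ge\binom{2m}{m}\ge2^m\ge h.$$

If $0\le t<t'<h$, some $p\le2m$ does not divide $t'-t$. The test input $(p,\,t\bmod p)$ distinguishes the two functions. ∎

Suppose (b) fails for $c$. Put $h=\min(f,\Lambda_c)$, so $h/g$ is unbounded. There are countably many arity-$B'$ networks with the signatures of $U$. List them as $M_1,M_2,\dots$. Let $e(n)$ be the largest $e\in\{0,\dots,n\}$ with

$$e\,(e\,g(n)+1)<h(n).$$

Since $h/g$ is unbounded, so is $e$.

There are fewer than $h(n)$ functions $M_i^d$ with $i\le e(n)$ and $0\le d\le e(n)g(n)$. By Lemma B.1, for some $t<h(n)$ the function $U^{b(t+1)}$ differs from each of them on the test inputs of size $n$. Let $t(n)$ be the least such $t$, and define

$$F(G)=U^{b(t(n)+1)}(G).$$

This schedule is at most $b f(n)$, so $F\in\mathrm{NLM}_k[O(f),B]$. If $M_i$ is run with a schedule bounded by $Kg$, it differs from $F$ at every size $n$ with $e(n)\ge\max(i,K)$. Thus $F\notin\mathrm{NLM}_k[O(g),B']$.

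**Necessity of (a).** We include the argument of [4] for completeness. Suppose $B'<B$. By Lemma A.1, the sentence $\exists\bar x\bigwedge_{i\ne j}E(x_i,x_j)$, which detects a $B$-clique, is computed at arity $B$ and constant depth.

For $p\in\{0,\dots,B\}$, define a graph $G_p$ with parts $1,\dots,B$. Part $i$ consists of the pairs $(i,a)$ with $a\in\mathbb F_2^{\{1,\dots,B\}\setminus\{i\}}$, where the entries of $a$ sum to 1 if $i=p$ and to 0 otherwise. Join $(i,a)$ and $(j,a')$ when $i\ne j$ and $a_j=a'_i$.

The zero vectors form a $B$-clique in $G_0$. In any $B$-clique the entries cancel in pairs, so $G_p$ has none for $p\ge1$. For distinct $p,q\ge1$, flipping entry $q$ in part $p$ and entry $p$ in part $q$ gives an isomorphism $\tau:G_q\to G_p$ that fixes all other parts.

Fix a network of arity $B'$. We claim that, at every layer and for every $p\ge1$, a tuple $\bar v$ avoiding part $p$ has the same state in $G_0$ and $G_p$. This holds at layer 0. In the induction step only reduce needs an argument, and there $\bar v$ has length at most $B-2$. It therefore avoids a second part $q$.

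For $u$ outside part $p$, the induction hypothesis applies directly to $(\bar v,u)$. For $u$ in part $p$, the state of $(\bar v,u)$ in $G_0$ equals its state in $G_q$, which equals the state of $(\bar v,\tau u)$ in $G_p$. The two aggregated multisets are therefore equal, proving the claim.

Taking the empty tuple shows that the network gives $G_0$ and $G_1$ the same output at every depth. They have the same size, so no schedule makes it detect $B$-cliques. ∎

### B.2 Proof of Corollary 3.2, and Computing the Schedule

Let $g=o(f)$, so the depth-$O(g)$ class is contained in the depth-$O(f)$ class. If $g(n)\le\Lambda_c(n)$ for infinitely many $n$, then $\min(f,\Lambda_{c+1})/g$ tends to infinity along those $n$. Theorem 3.1 makes the inclusion strict. Otherwise $\Lambda_c=O(g)$ for every $c$, and the theorem gives equality.

At arity 1, nodes with the same input bits have the same state at every layer. On any fixed input, a layer is thus described by the global state and one state per input label. The number of such descriptions is at most a constant $Q$. Every run is periodic from layer $Q$ with period dividing $Q!$, so every schedule can be replaced by one bounded by $Q+Q!$. ∎

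Now suppose the aggregators are max and rounded means. Describe networks by their explicit tables and list them by length of description, treating invalid descriptions as a fixed network. Then $M_i$ has a description of length $O(\log(i+1))$. To find $t(n)$, we simulate $O(h(n))$ layers in total on each test input and compare the results. Each layer takes time polynomial in $n$, because $B'$ is fixed and $i\le n$. If $f$ and $g$ are computable in time polynomial in $n+f(n)$, so is the schedule.

### B.3 Proof of Theorem 3.3: Halting Depth and Linear Space

By Lemma A.1, halting networks and halting programs simulate each other with constant-factor overhead. Statement 2 clearly implies statement 3.

**1 implies 2.** Suppose $\mathrm{HNLM}[O(n^\alpha),B]=\mathrm{HNLM}[O(n^\beta),B]$ for some $B\ge2$ and $\alpha>\beta\ge1$. Choose a rational $\gamma$ with $0<\gamma\le\alpha-\beta$, and let $q(n)=\lceil n^\gamma\rceil$.

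Let $P$ be an arity-$B$ program with a register $<$ that it never changes. We claim that for every $r\ge0$ there is a halting program $A_r$ with these properties:

- its input and output are contents of the registers of $P$;
- it halts in $O(n^\beta)$ rounds on every input;
- if $<$ is a linear order, it advances $P$ by $q(n)^r$ rounds.

The program $A_0$ performs one round of $P$. Given $A_r$, consider the following program. It tests whether $<$ orders $V$ into blocks, and halts if not. Otherwise it counts the $m$ blocks in binary and computes $q(m)$. By Lemma A.2 this takes $O(n)$ rounds. It then calls $A_r$ a total of $q(m)$ times, feeding each output into the next call and clearing the scratch registers between calls. It keeps its own copy of $<$ for the loop counter.

On every input this program halts in $O(n+q(n)n^\beta)=O(n^\alpha)$ rounds. On linear orders it advances $P$ by $q(n)^{r+1}$ rounds. By the assumed collapse, its function is computed by a program $A_{r+1}$ that halts in $O(n^\beta)$ rounds. This proves the claim.

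Take any language in any $\mathrm{LS}(a')$. For a word of length $\mu$, put $n=\lceil\mu^{1/B}\rceil$. By Lemma A.2, some program $P$ simulates the machine on a linear order of size $n$ in $O(n^{Ba'})$ rounds and then idles. Choose a constant $r$ with $\gamma r>Ba'$. For all sufficiently long words, the output of $A_r$ contains the answer. The remaining words can be stored in a table.

A Turing machine can simulate the network for $A_r$ in space $O(n^B)=O(\mu)$. For each layer it computes the reduced tensors and then makes $O(\mu)$ lookups, in total time $O(\mu^3)$. The language therefore lies in $\mathrm{LS}(3+\lceil\beta\rceil)$. This exponent does not depend on $a'$, so statement 1 fails.

**3 implies 1.** Suppose every $\mathrm{LS}(a')$ is contained in one class $\mathrm{LS}(a)$. Let $M$ be an arity-2 network that halts in $O(n^\alpha)$ layers, with $\alpha$ an integer. We compute its function in $O(n^{2a+2})$ rounds, which refutes statement 3.

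Let $\Gamma$ be the finite set of colors. Call a partition $C_1,\dots,C_m$ of $V$ *stable* if, for all $i,j$, the set

$$\Gamma_{ij}=\{\chi(u,v):v\in C_j\}$$

is the same for every $u\in C_i$. Its *table* $(\Gamma_{ij})$ has $\Theta(m^2)$ bits.

By induction on (1), the table determines the global state of $M$ at each layer. It also determines the state of a node from its class, and the state of a pair from its classes and color. These states occupy $O(m^2)$ bits, and a machine can update them from the table in polynomial time and $O(m^2)$ space.

Apply Lemma A.3 with $\ell=m|\Gamma|$, giving $v_i$ a witness for every $j$ and every color in $\Gamma_{ij}$. The result has $O(m^2)$ nodes and a stable partition with the same table. Hence $M$ halts on the original input within $O(m^{2\alpha})$ layers.

Consider words consisting of a table, a marked entry $(i,j)$, a color in that entry and the name of an output relation. A machine can simulate $M$ on the table and report the corresponding output bit. It rejects if the word is malformed or the layer bound above is exceeded. This machine uses polynomial time and linear space, so its language lies in $\mathrm{LS}(a)$.

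An arity-2 program finds an ordered stable partition as follows. Start with one block. Scan the blocks $C$ and colors $\kappa$, computing

$$S(x)=\exists y\,(C(y)\wedge\chi(x,y)=\kappa).$$

If $S$ is not constant on every block, replace $x<y$ by

$$x<y\ \vee\ \big(\neg(y<x)\wedge\neg S(x)\wedge S(y)\big)$$

and restart the scan. There are at most $n-1$ refinements, so this takes $O(n^2)$ rounds. When a scan finishes without refinement, the partition is stable.

The program then writes the table onto the tape of Lemma A.2 in $O(m^2)$ rounds. For each of the $O(m^2)$ choices of entry, color and output relation, it runs the $\mathrm{LS}(a)$ machine and writes the answer on the corresponding tuples. Each run takes $O(m^{2a})$ rounds, so the total is $O(n^{2a+2})$. ∎

## C Training Size: Proofs

Fix a max-network $M_0$ that computes $F$ with width $W_0$ at depth $D_0$. Implicit constants in this appendix may depend on $M_0$.

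### C.1 Upper Bound in Theorem 4.1

Suppose $M$ has arity 2 and width $W$, and $M^D(G)\ne F(G)$. We construct a small input on which they also differ.

Put two nodes in the same class if they have the same unary inputs and the same values of $R_{t,1}$, for all $t<D$ in $M$ and all $t<D_0$ in $M_0$. There are $m\le2^{WD+O(1)}$ classes. By induction on (1), in either network and up to its depth, nodes in one class have equal states, and alike pairs have equal states.

For each representative $v_i$ and each of its $WD+W_0D_0$ reduced bits, choose a witness that attains the maximum. Allow one further witness. If the outputs differ at a pair $(u,v)$, make $u$ a representative and $v$ its further witness. Let $G'$ be given by Lemma A.3 with $\ell=WD+W_0D_0+1$.

We claim that, in either network and up to its depth:

- $G'$ has the same global state as $G$;
- each node of $G'$ has the state of its class in $G$;
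- each pair of $G'$ has the state of the pairs of $G$ to which it is alike.

This holds at layer 0. Suppose it holds at a layer $t$ below the depth. The same classes occur in both inputs, so $R_{t,0}$ agrees. Let $x$ be a node of $G'$ in class $i$. All nodes of $G$ in that class share one value of $R_{t,1}$. Property 1 of Lemma A.3 shows that $R_{t,1}[x]$ is at most this value in every coordinate, and property 2 shows that it is at least this value. Equation (1) now gives the claim at layer $t+1$.

A disagreement at the global output or at a node therefore persists in $G'$. A disagreement at a pair persists by the further witness. Hence

$$N_F(W,D,2)\le3m\ell=O(WD\,2^{WD}).\qquad∎$$

### C.2 Lower Bound in Theorem 4.1

Let $E$ be a binary input relation, and write $x\to y$ for $E(x,y)$. In the inputs that we construct, all other relations are empty.

**Lemma C.1 (Roles).** For each $r$ one can compute two-variable formulas $\rho_1,\dots,\rho_r$ over $E$ with the following property. Any directed graph whose nodes are assigned roles in $\{1,\dots,r\}$ can be extended so that $\rho_i$ defines exactly the original nodes of role $i$. All added edges leave added nodes.

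*Proof.* Add a path $y_0\to y_1\to\dots\to y_r$. Add edges from $y_0$ and $y_i$ to every original node of role $i$. Define

$$Y_0(x)=\neg\exists y\,E(y,x),\qquad Y_{i+1}(x)=\neg Y_0(x)\wedge\forall y\,(E(y,x)\Rightarrow Y_i(y)).$$

Every original node has at least two in-neighbors. By induction, $Y_i$ therefore defines $\{y_i\}$ for $i\le r$. Let $\rho_i(x)$ say that $x$ has an in-neighbor in $Y_0$ and an in-neighbor in $Y_i$. ∎

**The network.** Let $w=\lceil W-C\log_2W\rceil$. In separate bits, our network $M$ runs $M_0$ for $D_0$ layers and keeps its output. It also evaluates, in $O(1)$ layers, three role formulas named *seed*, *path* and *counter*.

Every node has a label $\lambda$ of $\lceil\log_2(2w+1)\rceil$ bits, initially 0. Once the roles are known, labels are updated in *phases* of two layers. In the first layer each pair computes a message. In the second each node takes the max of its messages. There are two kinds of phase.

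- In a *start-up phase*, a seed node sets bit $r$ of its label to 1 if some out-neighbor has label $r$, and to 0 otherwise. Other nodes take label 0. There are $\log^*(2w+1)+1$ such phases.
- All later phases are *shift phases*. A path node takes the bitwise max of the labels of its out-neighbors. Other nodes take label 0.

Let $t_0=O(\log^*W)$ be the layer at which the first shift phase ends. For every $j\ge0$, the network produces a $w$-bit *digit* at each node, as follows. Put $\epsilon=j\bmod2$.

1. At layer $t_0+j+1$, the pair $(x,y)$ stores the $s$-th unit vector of length $w$ if $x\to y$ and $y$ had label $\epsilon w+s$ at layer $t_0+j$, with $1\le s\le w$. Otherwise it stores zero.
2. At layer $t_0+j+2$, node $x$ stores the max of these vectors over $y$. This is digit $j$ of $x$.
3. At layer $t_0+j+3$, the pair $(x,y)$ reads digit $j$ of both ends and updates a carry bit and a mismatch bit. These check, least significant digit first in base $2^w$, that the digits of $y$ are obtained by adding one to the digits of $x$.

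The steps for different $j$ run as a pipeline, each overwriting the previous contents of its field. Nodes and pairs therefore need only one $w$-bit field each.

Let $\nu_d(x)<2^{wd}$ be the number formed by the first $d$ digits of $x$. Once these digits have been compared, a constant number of further layers evaluate the following *alarm*:

> There is a counter node, and for every counter node $x$ there is a counter node $y$ with $\nu_d(y)\equiv\nu_d(x)+1\pmod{2^{wd}}$.

This evaluation is also pipelined. The network outputs the result of $M_0$, with one output relation complemented if the alarm holds. At layer $D$, the output reflects the alarm for a value $d=D-O(\log^*W)$ that does not depend on the input.

Labels, their messages and all other fields take $O(\log W)$ bits. This includes a clock, which only counts to $t_0+O(1)$ and then records parity. For large enough $C$, the network has width at most $W$, and $d\ge D-C\log^*W>0$. Pad its width to $W$.

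**The alarm is off on small inputs.** If the alarm holds, the values $\nu_d$ of the counter nodes form a nonempty subset of $\mathbb Z/2^{wd}\mathbb Z$ closed under adding one. The input then has at least $2^{wd}$ nodes. So $M^D$ agrees with $F$ on every smaller input.

**The alarm is on for some input.** Take the following nodes and edges, and extend the graph by Lemma C.1.

- The seed nodes are $u_0,\dots,u_{2w}$, with $u_s\to u_r$ exactly when bit $r$ of $s$ is 1. This is the Ackermann coding of finite sets.
- The path nodes are $(i,s)$ for $0\le i<\lceil d/2\rceil$ and $1\le s\le2w$. Their edges are $(0,s)\to u_s$ and $(i,s)\to(i-1,s)$ for $i\ge1$.
- The counter nodes are the integers $0\le z<2^{wd}$, with $z\to(i,s)$ exactly when bit $2wi+s-1$ of $z$ is 1.

Initially $\lambda(u_0)=0$. If $\lambda(u_r)=r$ for all seeds with $r<K$, then one start-up phase later $\lambda(u_s)=s$ for all seeds with $s<2^K$. After start-up, every seed $u_s$ therefore has label $s$.

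The shift phases move these labels along the paths. At layers $t_0+2i$ and $t_0+2i+1$, each node $(i,s)$ has label $s$, and all other nodes have label 0. Thus coordinate $s$ of digit $j=2i+\epsilon$ of a counter node $z$ is bit $wj+s-1$ of $z$. It follows that $\nu_d(z)=z$, so the alarm holds and $M^D$ differs from $F$.

We conclude that

$$\log_2N_F(W,D,2)\ge wd\ge(W-C\log_2W)(D-C\log^*W).\qquad∎$$

### C.3 Proof of Theorem 4.2: Training Size at Higher Arity

A *tile system* is a finite set $\Theta$ with horizontal and vertical compatibility relations $\mathsf H,\mathsf V\subseteq\Theta^2$. We use the theorem of Gurevich and Koryakov [20]: no algorithm decides whether a given tile system admits a compatible tiling of $\mathbb Z_\ell\times\mathbb Z_\ell$ for some $\ell\ge1$.

Given a tile system, apply Lemma C.1 with one role named *index* and one role for each $\theta\in\Theta$. Define

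$$Q_\theta(x,z)=\exists y\,(E(x,y)\wedge E(y,z)\wedge\rho_\theta(y)).$$

Let $\psi$ be the conjunction of three statements:

- there is an index node;
- every pair $(x,z)$ of index nodes satisfies $Q_\theta$ for exactly one tile, denoted $\theta(x,z)$;
- with all three quantifiers ranging over index nodes,

$$\forall x\,\exists y\,\forall z\ \Big[\mathsf H\big(\theta(x,z),\theta(y,z)\big)\wedge\mathsf V\big(\theta(z,x),\theta(z,y)\big)\Big].$$

The bracket is a Boolean combination of formulas $Q_\theta$, each of which can requantify the variable it does not use. So $\psi$ is a three-variable sentence of the kind allowed in programs.

Suppose $\psi$ holds in an input with $n$ nodes. Choose a witness $y$ for each index node $x$. This map has a cycle $x_0,\dots,x_{\ell-1}$ with $\ell\le n$, and $(i,j)\mapsto\theta(x_i,x_j)$ tiles $\mathbb Z_\ell\times\mathbb Z_\ell$.

Conversely, take a tiling of $\mathbb Z_\ell\times\mathbb Z_\ell$. Use $\mathbb Z_\ell$ as the index nodes. For each position $(i,j)$, add a node with the role of its tile and edges $i\to(i,j)\to j$. The extension from Lemma C.1 satisfies $\psi$.

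Now consider the program that computes $F$, complements one output relation if $\psi$ holds, and then idles. By Lemma A.1 and padding, we can compute from the tile system an integer $W$ and an arity-$B$ network of width $W$ that gives this result at layer $W$. It differs from $F$ exactly on the inputs satisfying $\psi$.

If any torus can be tiled, then $\psi$ has a model with at most $N_F(W,W,B)$ nodes, so a torus of at most that side length can be tiled. A computable bound on $N_F(W,W,B)$ would decide the tiling problem by finite search, contradicting [20]. ∎
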